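# Sharp complexity exponents for pseudoconvex semivectorial bilevel optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global minimization of a pseudoconvex function over the weakly efficient set of $p$ pseudoconvex objectives, under coupling constraints. Thang, Hoang and Dung gave an outcome-space algorithm for this problem and a finite termination theorem, with no bound on the number of steps. We use subproblems of the same kind in a cutting-plane scheme. With continuously differentiable lower-level objectives, the scheme reaches accuracy $\varepsilon$ after $o(\varepsilon^{-(p-1)})$ subproblems. With $\nu$-Hölder gradients and a mild condition at critical points, it needs $O(\varepsilon^{-(p-1)/(1+\nu)}\log(1/\varepsilon))$. Smooth pseudoconvex problems therefore have the exponent $(p-1)/2$ known from convex approximation, although their upper images can be nonconvex. A lower bound shows that all these exponents are optimal.

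## 1. Introduction

Mathematical programs with an optimization problem in the constraints go back to Bracken and McGill [5]. When the inner problem has several objectives, the program is called semivectorial [4], and the leader chooses among weakly efficient points. These points generally form a nonconvex set, even for linear data.

Global methods often work in the outcome space, whose dimension $p$ is small. Benson [3] gave such a method for optimization over a weakly efficient set. Thang, Hoang and Dung [15] treated pseudoconvex objectives at both levels by copolyblock approximation. Their main result, Theorem 5.5, asserts termination with an approximate solution after finitely many iterations.

Quantitative results are available for related problems. A grid in the manner of Papadimitriou and Yannakakis [13] uses $O(\varepsilon^{-(p-1)})$ subproblems. For convex objectives, the nondominated set can be approximated in $O(\varepsilon^{-(p-1)/2})$ iterations [1, 10], but these results need the upper image $f(X)+\mathbb R^p_+$ to be convex. Roy, So and Ma [14] bound the cost of reaching stationarity on the Pareto set of strongly convex objectives. We know of no global bound better than that of the grid for pseudoconvex objectives.

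This paper determines the optimal exponent in the pseudoconvex case. It is $(p-1)/(1+\nu)$ for $\nu$-Hölder gradients, under a condition at critical points, and $p-1$ for the whole class of [15] (Theorems 5.5 and 6.4). The main observation is that a smooth pseudoconvex function satisfies, up to a higher-order error, the gradient inequality of a ratio with denominator $1/|\nabla f_i|$. If the optimal outcome and these denominators are treated together as unknowns, the subproblems yield linear cuts in $\mathbb R^{2p}$.

Several ideas come from earlier work. The monotone structure of linear fractional vector problems was used by Yen and Phuong [16]. Comparing normalized gradients with distances to level sets follows Nesterov [12, Section 3.2]. Our labels adapt Minty's parametrization [11] and Dudley's approximation of convex bodies [6]. The lower bound adapts the hiding sets of Kaibel and Weltge [9].

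Section 2 proves the gradient inequality, and Section 3 passes to the outcome space. The algorithm is built in Section 4 and analysed in Section 5. Section 6 contains examples and the lower bound, and Section 7 concludes.

## 2. Preliminaries

### 2.1. Notations and definitions

Vector inequalities are componentwise, $e=(1,\dots,1)$, and $|\cdot|$ is the Euclidean norm. The unit simplex of $\mathbb R^p$ is denoted by $\Sigma$.

A locally Lipschitz function $\psi$ is *pseudoconvex* if $\langle\zeta,x-\xi\rangle\ge0$ for some Clarke subgradient $\zeta\in\partial\psi(\xi)$ implies $\psi(x)\ge\psi(\xi)$. An interior maximizer of $\psi$ on a segment has a subgradient orthogonal to the segment, so its value is at most both endpoint values. Hence $\psi$ is quasiconvex, and $\psi(x)<\psi(\xi)$ implies $\psi<\psi(\xi)$ on the open segment between these points. Every differentiable quasiconvex function satisfies
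$$\psi(x)\le\psi(\xi)\ \Longrightarrow\ \langle\nabla\psi(\xi),x-\xi\rangle\le0.\tag{1}$$

We use three classical results.

- **Fan–Glicksberg–Hoffman [7].** If finitely many real convex functions are nowhere simultaneously negative on a nonempty convex set, some convex combination of them is nonnegative on that set.
- **Grünbaum [8].** A halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-\exp(-1)<0.64$ of its volume.
- **Assouad [2].** For $0<\beta<1$, the space $([0,1],|t-t'|^\beta)$ has a bi-Lipschitz embedding into some $\mathbb R^d$.

### 2.2. Problem formulation

Let $f=(f_1,\dots,f_p)$ with $p\ge2$. Let $X_{WE}$ be the set of $x\in X$ for which no $x'\in X$ has $f(x')<f(x)$. Put $\mathcal G=\{(x,y): x\in X,\ y\ge0,\ g(x,y)\le0\}$. The problem is
$$h^*=\min\{h(x,y):(x,y)\in\mathcal G,\ x\in X_{WE}\}.\tag{BP}$$
We assume the following.

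**(A1)** The sets $X\subset\mathbb R^n$ and $\mathcal G$ are compact and convex.

**(A2)** Each $f_i$ is continuously differentiable and pseudoconvex on an open convex set $\Omega\supset X$.

**(A3)** The function $h$ is pseudoconvex on an open convex set containing $\mathcal G$.

**(A4)** Problem (BP) is feasible.

This is the setting of [15], where convexity comes from quasiconvex constraints and compactness of $\mathcal G$ is used in Section 4.4. We put $m_i=\min_X f_i$, fix $M$ with $f\le M$ on $X$, and let $W=\max_i(M_i-m_i)$.

### 2.3. A weighted gradient inequality for pseudoconvex functions

In this subsection $\psi$ is one of the functions $f_i$.

**Definition 2.1.** Let $\kappa\ge1$, $\delta,\sigma\ge0$ and $\tau\in[-\infty,\infty)$. A function $D:X\times\mathbb R\to[1,\kappa]$ is a *$(\delta,\sigma)$-weight for $\psi$ above $\tau$* if
$$D(\xi,t)\langle\nabla\psi(\xi),x-\xi\rangle\le D(x,w)(w-t)+\delta+\sigma(w-t)^2\tag{2}$$
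whenever $x,\xi\in X$, $\psi(x)\le w$ and $\psi(\xi)\ge t\ge\tau$.

**Proposition 2.2.** *Let $\psi=P/Q$, where $P,Q$ are differentiable, $Q>0$, and $P-tQ$ is convex on $X$ for all $t\in\psi(X)$. Then $Q/\min_XQ$ is a $(0,0)$-weight above $-\infty$.*

*Proof.* The gradient inequality for $P-\psi(\xi)Q$ at $\xi$ gives
$$Q(\xi)\langle\nabla\psi(\xi),x-\xi\rangle\le Q(x)(\psi(x)-\psi(\xi))\le Q(x)(w-t).\qquad\square$$

This covers convex functions, convex-over-affine ratios, and nonnegative convex-over-concave ratios.

For the general case, fix $r_0>0$ such that $X_0=\{x:\operatorname{dist}(x,X)\le r_0\}$ lies in $\Omega$. Let $\omega$ be a concave nondecreasing modulus of continuity of $\nabla\psi$ on $X_0$, enlarged so that $\omega(r)\ge r$ for $r\le1$.

**Proposition 2.3.** *Let $0<L_0\le L_1$. Suppose that $|\nabla\psi|\le L_1$ on $X$ and $|\nabla\psi|\ge L_0$ on $\{x\in X:\psi(x)\ge\tau\}$. Put*
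$$N(x)=\max\{|\nabla\psi(x)|,L_0\},\qquad D(x)=L_1/N(x).$$
*There is $C\ge1$ such that, for every $r\in(0,1]$, $D$ is a $(Cr\omega(r),\,C\omega(r)/r)$-weight above $\tau$.*

*Proof.* Take $x,\xi,w,t$ as in Definition 2.1. Write $u=w-t$ and $\mathbf n=\nabla\psi(\xi)/|\nabla\psi(\xi)|$. Choose $u_0>0$ with $2u_0/L_0\le r_0$ and $\omega(2u_0/L_0)\le L_0/2$.

First let $|u|\le u_0$, and put $\zeta=\omega(2|u|/L_0)\le L_0/2$. If $u\le0$, set $s=|u|/(N(x)+\zeta)$. Then
$$\psi(x+s\mathbf n)\le w+s(N(x)+\zeta)=t\le\psi(\xi).$$
By (1),
$$\langle\mathbf n,x-\xi\rangle\le-s\le \frac u{N(x)}+\frac{|u|\zeta}{L_0^2}.$$

If $u>0$ and $\psi(x)\le t$, then $\langle\mathbf n,x-\xi\rangle\le0$ by (1).

If $u>0$ and $\psi(x)>t$, then $N(x)=|\nabla\psi(x)|$. Set $s=u/(N(x)-\zeta)\le2u/L_0$. We have
$$\psi\big(x-s\nabla\psi(x)/N(x)\big)\le w-s(N(x)-\zeta)=t,$$
so (1) and the Cauchy–Schwarz inequality give
$$\langle\mathbf n,x-\xi\rangle\le s\le\frac u{N(x)}+\frac{2u\zeta}{L_0^2}.$$

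For $|u|>u_0$, the difference $\langle\mathbf n,x-\xi\rangle-u/N(x)$ is at most $\operatorname{diam}X+|u|/L_0$, which is bounded by a constant times $u^2$.

Concavity gives $\omega(\lambda s)\le\max\{1,\lambda\}\omega(s)$. In all cases, therefore,
$$\langle\mathbf n,x-\xi\rangle\le u/N(x)+C'\big(|u|\omega(|u|)+u^2\big).$$
Considering $|u|\le r$ and $|u|\ge r$ separately shows that $|u|\omega(|u|)\le r\omega(r)+u^2\omega(r)/r$. Also $u^2\le u^2\omega(r)/r$. Multiplying by $L_1$ proves (2). $\square$

Critical points of $\psi$ are global minimizers. Thus Proposition 2.3 applies for every $\tau>\min_X\psi$. It applies with $\tau=-\infty$ if $X$ contains no critical point. The next result allows critical points.

**Proposition 2.4.** *If $\psi$ is convex on $\{x\in X:\psi(x)\le b\}$ for some $b>\min_X\psi$, then the conclusion of Proposition 2.3 holds above $-\infty$, for a suitable weight independent of $r$.*

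*Proof.* Choose $\min_X\psi<\tau<\tau'<b'<b$, and let $D^0$ be the weight above $\tau$ from Proposition 2.3. For $\psi(x)\le w$, $\psi(\xi)\ge t$ and $t\le\tau'$, we claim that
$$\langle\nabla\psi(\xi),x-\xi\rangle\le u+Cu^2,\qquad u=w-t.\tag{3}$$
There are three cases.

- If $w>b'$, then $u\ge b'-\tau'$ and the left side is bounded.
- If $w\le b'$ and $\psi(\xi)\le b$, convexity bounds the left side by $u$.
- If $w\le b'$ and $\psi(\xi)\ge b$, pseudoconvexity and compactness bound it by a constant $-c<0$, and $-c\le u+u^2/(4c)$.

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ on $(-\infty,\tau]$ and to $0$ on $[\tau',\infty)$. Put $D(x,t)=\chi(t)+(1-\chi(t))D^0(x)$. Add $\chi(t)$ times (3) to $1-\chi(t)$ times inequality (2) for $D^0$. This gives (2) with $D(x,t)$ in place of $D(x,w)$. Replacing the former by the latter costs at most $\kappa\operatorname{Lip}(\chi)u^2$. $\square$

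For example, Proposition 2.4 applies to a $C^2$ function with positive definite Hessian at its minimizer.

## 3. The equivalent problem in outcome space

Define
$$\gamma(z)=\max_{x\in X}\min_i\,(z_i-f_i(x)).$$
This function is nondecreasing and satisfies $\gamma(z+te)=\gamma(z)+t$, so it is $1$-Lipschitz for $|\cdot|_\infty$. We have $\gamma(z)\ge0$ exactly when some $x\in X$ has $f(x)\le z$, and $\gamma(z)\le0$ exactly when no $x\in X$ has $f(x)<z$. In particular, $X_{WE}=\{x\in X:\gamma(f(x))=0\}$.

As in [15], put $\mathcal Z^\diamond=\{z\le M:\gamma(z)\ge0\}$ and
$$\varphi(z)=\min\{h(x,y):(x,y)\in\mathcal G,\ f(x)\le z\},\tag{MP$(z)$}$$
with $\min\emptyset=+\infty$. The preceding remarks give
$$h^*=\min\{\varphi(z):z\in\mathcal Z^\diamond,\ \gamma(z)=0\}.\tag{OP}$$

**Definition 3.1.** An *$\varepsilon$-solution* is a pair $(x,y)\in\mathcal G$ with $\gamma(f(x))\le\varepsilon$ and $h(x,y)\le h^*$.

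Thus the coupling constraints hold exactly, the objective is no worse than optimal, and no point of $X$ improves all the $f_i$ by more than $\varepsilon$. By continuity, cluster points of $\varepsilon$-solutions as $\varepsilon\to0$ solve (BP).

**Proposition 3.2.** *Suppose that $\varphi$ is finite and continuous on $\mathcal Z^\diamond$, with modulus $\omega_\varphi$ for $|\cdot|_\infty$. Let $(x,y)$ be an $\varepsilon$-solution and put $\tilde z=f(x)-\gamma(f(x))e$. Every solution $(\tilde x,\tilde y)$ of MP$(\tilde z)$ is feasible for (BP), and*
$$h(x,y)\le h^*\le h(\tilde x,\tilde y)\le h(x,y)+\omega_\varphi(\varepsilon).$$

*Proof.* We have $\tilde z\in\mathcal Z^\diamond$ and $0\le\gamma(f(\tilde x))\le\gamma(\tilde z)=0$. Moreover, $\varphi(\tilde z)\le\varphi(f(x))+\omega_\varphi(\varepsilon)$ and $\varphi(f(x))\le h(x,y)$. $\square$

**Remark 1.** The convergence proof in [15] uses finiteness and continuity of $\varphi$, in its Lemma 5.4. Whenever these properties hold, Proposition 3.2 turns our output into an exactly feasible point with a certified optimality gap. They do not follow from (A1)–(A4). For instance, if $f(x)=x$ on the unit disc and the coupling constraint is $x_1\le x_2$, then $\varphi(0,-1)=+\infty$. Our theorems do not assume them.

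The cuts will use the multipliers of the constraints $f_i(x)\le z_i$. The following form needs no constraint qualification.

**Lemma 3.3.** *For every $z$, either $\varphi(z)=\min_{\mathcal G}h$, or there are $\bar x\in X$ and $\eta\in\Sigma$ such that $f_i(\bar x)\ge z_i$ whenever $\eta_i>0$, and*
$$\sum_i\eta_i\langle\nabla f_i(\bar x),x-\bar x\rangle\ge0\quad\text{for all }(x,y)\in\mathcal G\text{ with }h(x,y)<\varphi(z).\tag{4}$$

*Proof.* The set $K=\{(x,y)\in\mathcal G:h(x,y)<\varphi(z)\}$ is convex. We may suppose that it is nonempty.

If MP$(z)$ is feasible, let $(\bar x,\bar y)$ solve it and let $I=\{i:f_i(\bar x)=z_i\}$. Otherwise let $(\bar x,\bar y)$ minimize $\max_i(f_i(x)-z_i)$ on $\mathcal G$, and let $I$ be the set of maximizing indices.

In both cases, no $(x,y)\in K$ satisfies $\langle\nabla f_i(\bar x),x-\bar x\rangle<0$ for all $i\in I$, because a short step towards it would contradict optimality. In particular $I\ne\emptyset$. The Fan–Glicksberg–Hoffman theorem gives $\eta$ supported on $I$. $\square$

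We regard $(\bar x,\eta)$ as part of the output of MP$(z)$. A *subproblem* is either MP$(z)$ or a scalarization
$$\min\{t:x\in X,\ f(x)\le v+td\},\qquad 0\ne d\ge0.$$
Both reduce to pseudoconvex programs over convex sets. As in [15], we assume that they are solved exactly.

## 4. The cutting-plane scheme for solving Problem (OP)

The input consists of $\varepsilon>0$ and $(\delta,\sigma)$-weights $D_i$ for $f_i$ above levels $\tau_i$, with a common bound $\kappa$. We require
$$\delta=\frac{\varepsilon}{24\kappa},\qquad1\le\sigma\le\frac1{8\varepsilon}.\tag{5}$$
The proof of Theorem 5.5 shows how to arrange this. Put
$$S=7\kappa\sigma,\qquad R=\frac1{20p\kappa^2S},\qquad\rho=\frac{\sqrt{\sigma\delta}}\kappa,\qquad T=\Big\lceil5p\ln\frac{2\kappa}{\sigma\varepsilon}\Big\rceil.$$

### 4.1. Anchors and labels

Take a grid $V\subset\mathbb R^{p-1}\times\{0\}$ of mesh $R$ that comes within $R/2$, in $|\cdot|_\infty$, of every point $z-z_pe$ with $z\in[m,M]$. At most $(2+2W/R)^{p-1}$ points are needed.

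The *anchors* are the points $z^0=v-\gamma(v)e$, $v\in V$. They satisfy $\gamma(z^0)=0$. Since $\gamma$ is $1$-Lipschitz, every point of $f(X_{WE})$ is within $R$ of an anchor in $|\cdot|_\infty$.

The *labels* are the points of a Euclidean $\rho$-net of
$$\Lambda=\Big\{\mu\in\mathbb R^p:\sum_i\mu_i=1,\ \mu\ge-SRe\Big\}.$$
This set lies in a $(p-1)$-dimensional ball of radius $2$, and $\rho\le1$. Hence at most $(5/\rho)^{p-1}$ labels are needed.

### 4.2. Determining the cuts

A point $(a,b)\in\mathbb R^{2p}$ represents the weights $a_i$ and the outcome with coordinates $z_i^0+b_i/a_i$.

**Procedure Search$(z^0,\mu^0)$.** Start from the polytope
$$\mathcal P_0=[1,\kappa+1]^p\times[-2\kappa R,2\kappa R]^p$$
and repeat the following steps $T$ times.

1. Let $(a,b)$ be the centroid of the current polytope. Compute
$$t=\min_{x\in X}\max_i\{a_i(f_i(x)-z_i^0)-b_i\}$$
and a minimizer $x'$. Put $w_i=z_i^0+(b_i+t)/a_i$.
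2. Solve MP$(w+\varepsilon e)$ and record its solution, if there is one. Stop if its value is $\min_{\mathcal G}h$. Otherwise take $(\bar x,\eta)$ from Lemma 3.3.
3. Let $\theta\in\Sigma$ be proportional to $\big(\eta_i/D_i(\bar x,w_i+\varepsilon)\big)_i$. Put
$$\mu=\mu^0+S(w-z^0),\qquad c_i=\mu_iD_i(x',w_i),\qquad\bar c=\sum_ic_i.$$
4. Form the linear function
$$\ell(a',b')=\sum_i(\bar c\,\theta_i-c_i)\big(b_i'-a_i'(w_i-z_i^0)\big).\tag{6}$$
Stop if $\ell\equiv0$. Otherwise intersect the polytope with $\{\ell\ge0\}$.

### 4.3. Outcomes below the threshold levels

A grid handles the levels at which no weight is available.

**Procedure Strip$(i)$.** Fix $k\ne i$. Run through all $(v_j)_{j\ne k}$ with
$$v_j\in m_j+\varepsilon\mathbb Z,\qquad m_j-\varepsilon\le v_j<M_j,\qquad v_i<\tau_i+5\kappa R.$$
For each, compute
$$v_k=\min\{f_k(x):x\in X,\ f_j(x)\le v_j\ \text{for all } j\ne k\},$$
and put $v_k=M_k$ if this problem is infeasible. Solve MP$(v+\varepsilon e)$ and record its solution, if there is one.

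### 4.4. The description of the algorithm

**Algorithm Solve (BP).**

1. Construct the anchors and labels.
2. Run Search$(z^0,\mu^0)$ for every label $\mu^0$ and every anchor with $z_i^0\ge\tau_i+4\kappa R$ for all $i$.
3. Run Strip$(i)$ for every $i$ with $\tau_i>-\infty$.
4. Return a recorded pair with the least value of $h$.

## 5. The convergence of the algorithm

Fix a solution $(x^*,y^*)$ of (BP). Put $z^*=f(x^*)$ and $a_i^*=D_i(x^*,z_i^*)$.

**Lemma 5.1.** *In every iteration of Search,*
$$f(x')\le w,\qquad\gamma(w)=0,\qquad|w-z^0|_\infty\le4\kappa R.$$
*Whenever a cut is formed,*
$$\bar c\ge\tfrac12,\qquad\sum_i|c_i|\le2\kappa,\qquad\ell(a,b)=0.$$

*Proof.* By the definition of $t$, we have $f(x')\le w$, and no $x\in X$ has $f(x)<w$. Thus $\gamma(w)=0$.

Since $\gamma(z^0)=0$, we have $\min_X\max_ia_i(f_i-z_i^0)=0$. Hence $|t|\le|b|_\infty\le2\kappa R$. Together with $a_i\ge1$, this bounds $w-z^0$.

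Write $q=SR=1/(20p\kappa^2)$. Then $\mu_i\ge-5\kappa q$ and $|\sum_i\mu_i-1|\le4p\kappa q$. Therefore
$$\bar c\ge1-4p\kappa q-5p\kappa^2q\ge\tfrac12,\qquad\sum_i|c_i|\le\kappa(1+14p\kappa q)\le2\kappa.$$
Finally, $b_i-a_i(w_i-z_i^0)=-t$ for every $i$, and the coefficients $\bar c\,\theta_i-c_i$ sum to zero. $\square$

The next lemma is the central step. The term $S(w-z^0)$ produces a quadratic gain that absorbs the errors in (2) at both levels.

**Lemma 5.2.** *Suppose that $z_i^*\ge\tau_i+5\kappa R$ for all $i$. The algorithm runs Search for an anchor with $|z^*-z^0|_\infty\le R$ and a label with the following property. With $b_i^*=a_i^*(z_i^*-z_i^0)$, every iteration in which $\varphi(w+\varepsilon e)>h^*$ satisfies*
$$\ell(a^*,b^*)\ge\varepsilon/8.$$

*Proof.* Choose an anchor within $R$ of $z^*$. It passes the test in Step 2 of the algorithm, so $w_i\ge\tau_i$ by Lemma 5.1.

*Choice of the label.* Since $x^*\in X_{WE}$, no $x\in X$ makes all the numbers $\langle\nabla f_i(x^*),x-x^*\rangle$ negative. Hence there is $\lambda\in\Sigma$ with $\sum_i\lambda_i\langle\nabla f_i(x^*),x-x^*\rangle\ge0$ on $X$. Let $\mu^*$ be the positive multiple of $\big(\lambda_i/(a_i^*)^2\big)_i$ for which
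$$\sum_i\mu_i^*=1+S\sum_i(z_i^*-z_i^0)\in[\tfrac12,2].$$
Then $\mu^*-S(z^*-z^0)\in\Lambda$. Choose a label $\mu^0$ within $\rho$ of this point. In any iteration, writing $\Delta=w-z^*$, we have
$$\mu=\mu^*+S\Delta+\zeta,\qquad|\zeta|\le\rho.\tag{7}$$

*The lower-level inequality.* Write $D_i'=D_i(x',w_i)$. Apply (2) with $\xi=x^*$, $t=z_i^*$, and the point $x'$ at level $w_i$. This gives
$$0\le\sum_i\mu_i^*(a_i^*)^2\langle\nabla f_i(x^*),x'-x^*\rangle\le\sum_i\mu_i^*a_i^*D_i'\Delta_i+2\kappa(\delta+\sigma|\Delta|^2).$$
We have $1\le a_i^*D_i'\le\kappa^2$ and $\kappa^2\rho|\Delta|\le\kappa(\delta+\sigma|\Delta|^2)$. Thus (7) yields
$$\sum_ic_ia_i^*\Delta_i\ge S|\Delta|^2-3\kappa(\delta+\sigma|\Delta|^2)=4\kappa\sigma|\Delta|^2-\frac\varepsilon8.\tag{8}$$

*The upper-level inequality.* Since $\varphi(w+\varepsilon e)>h^*$, inequality (4) applies to $(x^*,y^*)$. For each $i$ with $\eta_i>0$, apply (2) with $\xi=\bar x$, $t=w_i+\varepsilon$, and the point $x^*$ at level $z_i^*$. By the definition of $\theta$,
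$$0\le\sum_i\theta_i\big[-a_i^*(\Delta_i+\varepsilon)+\delta+\sigma(\Delta_i+\varepsilon)^2\big].$$
Using $a_i^*\ge1$ and (5), we obtain
$$-\sum_i\theta_ia_i^*\Delta_i\ge\varepsilon-\delta-2\sigma\varepsilon^2-2\sigma|\Delta|^2\ge\frac\varepsilon2-2\sigma|\Delta|^2.$$
As $\frac12\le\bar c\le2\kappa$, it follows that
$$-\bar c\sum_i\theta_ia_i^*\Delta_i\ge\frac\varepsilon4-4\kappa\sigma|\Delta|^2.\tag{9}$$

Since $b_i^*-a_i^*(w_i-z_i^0)=-a_i^*\Delta_i$, the left sides of (8) and (9) add up to $\ell(a^*,b^*)$. The right sides add up to $\varepsilon/8$. $\square$

**Lemma 5.3.** *The run of Search in Lemma 5.2 records a pair with $h\le h^*$.*

*Proof.* Suppose it does not. Then $\varphi(w+\varepsilon e)>h^*$ and $\ell(a^*,b^*)\ge\varepsilon/8$ in every iteration. Neither stopping test applies, so $T$ cuts are made.

Put $\alpha=\sigma\varepsilon\le1/8$. The box
$$(a^*,b^*)+[0,\alpha]^p\times[0,\alpha R]^p$$
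lies in $\mathcal P_0$. By Lemma 5.1, on this box each $\ell$ differs from $\ell(a^*,b^*)$ by at most
$$4\kappa(\alpha R+4\kappa\alpha R)\le20\kappa^2\alpha R=\frac{\varepsilon}{7p\kappa}<\frac\varepsilon8.$$
The box therefore survives all cuts. Its volume is $(\alpha/2\kappa)^{2p}\operatorname{Vol}\mathcal P_0$.

Each cut passes through the centroid, so Grünbaum's theorem gives $(\alpha/2\kappa)^{2p}\le0.64^T$. This contradicts the choice of $T$, since $5\ln(1/0.64)>2$. $\square$

**Lemma 5.4.** *The algorithm returns an $\varepsilon$-solution. It solves at most*
$$C_1\Big(\frac\sigma\varepsilon\Big)^{\frac{p-1}2}\ln\frac{2\kappa}{\sigma\varepsilon}+2\sum_{i:\,\tau_i>-\infty}\Big(2+\frac{(\tau_i+5\kappa R-m_i)_+}{\varepsilon}\Big)\Big(2+\frac W\varepsilon\Big)^{p-2}\tag{10}$$
*subproblems, where $C_1$ depends only on $p$, $\kappa$ and $W$.*

*Proof.* In Strip, the definition of $v_k$ excludes $f(x)<v$, so $\gamma(v)\le0$. Together with Lemma 5.1, this shows that every recorded pair has $\gamma(f(x))\le\varepsilon$.

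If $z_i^*\ge\tau_i+5\kappa R$ for all $i$, Lemma 5.3 supplies a recorded pair with $h\le h^*$.

Otherwise some Strip$(i)$ visits a point with $v_j<z_j^*\le v_j+\varepsilon$ for all $j\ne k$. We have $v_k\ge z_k^*$, since otherwise the minimizer defining $v_k$ would satisfy $f(x)<z^*$. Hence $\varphi(v+\varepsilon e)\le h^*$.

The anchors and the runs of Search use at most
$$(2+2W/R)^{p-1}\big(1+2T(5/\rho)^{p-1}\big)$$
subproblems. Since $\sigma\ge1$, this gives the first term of (10). The second term counts two subproblems for each grid point of Strip. $\square$

**Theorem 5.5.** *Assume (A1)–(A4). With suitably chosen weights, the algorithm returns an $\varepsilon$-solution of (BP) within the following bounds as $\varepsilon\to0$. The bounds depend only on the lower-level problem.*

*(i) With no further assumption, it solves $o(\varepsilon^{-(p-1)})$ subproblems.*

*(ii) Let $0<\nu\le1$. Suppose that each $f_i$ satisfies one of these conditions:*

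- *it is a ratio as in Proposition 2.2;*
- *its gradient is $\nu$-Hölder on $X_0$ and does not vanish on $X$;*
- *its gradient is $\nu$-Hölder on $X_0$, and it is convex on $\{x\in X:f_i(x)\le b\}$ for some $b>m_i$.*

*Then the number of subproblems is*
$$O\big(\varepsilon^{-(p-1)/(1+\nu)}\log(1/\varepsilon)\big).$$

*Proof.* In both parts, Section 2.3 will provide weights with common constants $\kappa$, $C$ and a common modulus $\omega$. For small $\varepsilon$, define $r\in(0,1]$ by $Cr\omega(r)=\varepsilon/(24\kappa)$, and put $\sigma=C\omega(r)/r\ge1$. Then $r\to0$ and
$$\sigma\varepsilon=24\kappa C^2\omega(r)^2\to0,\qquad\frac\sigma\varepsilon=\frac1{24\kappa r^2}.$$
Thus (5) holds for small $\varepsilon$.

For (ii), take $\omega(s)=Hs^\nu$ with $H\ge1$ large enough. Propositions 2.2–2.4 allow $\tau_i=-\infty$ for every $i$. The sum in (10) is empty, and $r$ is proportional to $\varepsilon^{1/(1+\nu)}$. This gives the bound.

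For (i), fix $\vartheta>0$ and apply Proposition 2.3 with $\tau_i=m_i+\vartheta$. Enlarge $\omega$ so that $\omega(s)\ge\sqrt s$. Then $\sigma\to\infty$, so $R\to0$.

Multiply (10) by $\varepsilon^{p-1}$. The first term becomes
$$C_1(\sigma\varepsilon)^{(p-1)/2}\ln\frac{2\kappa}{\sigma\varepsilon},$$
which tends to zero. The second has upper limit at most $2p\vartheta W^{p-2}$. Letting $\vartheta$ tend to zero sufficiently slowly with $\varepsilon$ proves (i). $\square$

## 6. Examples and lower bounds

The first example shows that bounds computed at copolyblock vertices, as in [15], cannot achieve either rate of Theorem 5.5.

**Example 6.1.** Let $X=\Sigma\times[0,1]$, $f(u,s)=u+se$ and $h=-s$, with no coupling. Then $h^*=0$, $f(X_{WE})=\Sigma$, and $\varphi(v)=-\min\{1,\gamma(v)\}$ when $\gamma(v)\ge0$.

A copolyblock lower bound has the form $\min_{v\in V}\varphi(v)$, where every point of $\Sigma$ lies below some $v\in V$. Suppose that this bound is at least $-\varepsilon$, with $\varepsilon<1/(2p)$. If $u\in\Sigma$ and $e/(2p)\le u\le v\in V$, then
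$$\varepsilon\ge\gamma(v)\ge\min\Big\{\frac1{2p},\frac{|v-u|_1}p\Big\}.$$
Indeed, subtracting the last minimum from each coordinate of $v$ leaves a nonnegative vector with sum at least $1$.

So the $\ell_1$-balls of radius $p\varepsilon$ centred on $V$ cover a fixed $(p-1)$-dimensional simplex, and $|V|\ge c\varepsilon^{-(p-1)}$. On the same linear instance, Theorem 5.5 and Proposition 3.2 give an exactly feasible point with certified gap $\varepsilon$ after $O(\varepsilon^{-(p-1)/2}\log(1/\varepsilon))$ subproblems.

For a lower bound that applies to all algorithms, we construct a weakly efficient set containing many well-separated points.

**Lemma 6.2.** *Let $0<\nu\le1$ and $\beta=(1+\nu)/2$. There are $d\ge1$, $A>0$, a curve $c:[0,1]\to\mathbb R^d$, and a function $F:\mathbb R\times\mathbb R^d\to\mathbb R$ with locally $\nu$-Hölder gradient, such that:*

1. *$|c(t)|\le1$ and $|c(t)-c(t')|\ge A|t-t'|^\beta$;*
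2. *$F(t,\cdot)$ is convex and $|\partial_tF|\le1/2$;*
3. *for $t\in[0,1]$, the point $c(t)$ minimizes $|v|^2+F(t,v)$, and $|F(t,c(t))|\le1$.*

*Proof.* For each $\alpha\in(0,1/2]$ we construct a curve satisfying property 1 and $|c|\le\alpha$, together with a function $\psi$ with $\nu$-Hölder gradient, such that
$$|\psi|+|\partial_t\psi|\le C\alpha,\qquad\operatorname{Lip}\nabla_v\psi(t,\cdot)\le C\alpha,\qquad\nabla_v\psi(t,c(t))=c(t).$$
Here $C$ is independent of $\alpha$. Then $F=|v|^2-4\psi$ has the required properties for small $\alpha$.

Let $\chi:\mathbb R^d\to\mathbb R^d$ be smooth, with $\chi(v)=v$ for $|v|\le1$ and $\chi(v)=0$ for $|v|\ge2$. If $\nu=1$, take $d=1$, $c(t)=\alpha\sin t$ and $\psi(t,v)=c(t)\chi(v)$.

If $\nu<1$, take an Assouad embedding $c$, normalized so that $c(0)=0$ and $|c(t)-c(t')|\le\alpha|t-t'|^\beta$. Extend it by constants to $\mathbb R$. For $k\ge0$, let $c_k$ be its mollification at scale $2^{-k}$. Put $c_{-1}=0$ and $s_k=2^{-k\beta}$. Then
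$$|c-c_k|\le\alpha s_k,\qquad|c_k^{(j)}|\le C\alpha s_k2^{jk}\quad(j=1,2).$$
Define $\psi=\sum_{k\ge0}\psi_k$, where
$$\psi_k(t,v)=s_k\Big\langle c_k(t)-c_{k-1}(t),\ \chi\Big(\frac{v-c_k(t)}{s_k}\Big)\Big\rangle.$$

The chain rule gives $|\partial_t^j\nabla_v^l\psi_k|\le C\alpha s_k^{2-l}2^{jk}$ for $j+l\le2$. Since $s_k^{-1}\le2^k$, all derivatives of order $i\le2$ are bounded by $C\alpha2^{k(i-1-\nu)}$. The series therefore converges in $C^1$, with norm at most $C\alpha$. For two points at distance $r\le1$, splitting the series at $2^{-k}\approx r$ bounds the difference of the gradients by $C\alpha r^\nu$.

Next, $\nabla_v^2\psi_k(t,v)\ne0$ requires $s_k/2\le|v-c(t)|\le3s_k$. At any point this holds for a bounded number of indices $k$. All partial sums thus have $v$-Hessians bounded by $C\alpha$, which proves the Lipschitz estimate.

Finally, $\nabla_v\psi_k(t,c(t))=c_k(t)-c_{k-1}(t)$, and these terms sum to $c(t)$. $\square$

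**Example 6.3.** Write $x=(u,v,w)$, where $u\in\mathbb R^{p-1}$, $v=(v_1,\dots,v_{p-1})\in(\mathbb R^d)^{p-1}$ and $w\in\mathbb R$. Let
$$X=\{x:|u|_\infty\le3,\ |v|^2\le w\le p\}.$$
For $i<p$, let $f_i(x)$ be the unique solution $t$ of $t=u_i+F(t,v_i)$. Let $f_p(x)=w-\sum_iu_i$.

For $i<p$, the implicit function theorem shows that $\nabla f_i$ is locally $\nu$-Hölder and that $\partial f_i/\partial u_i\ge2/3$. The sublevel sets $\{u_i+F(t,v_i)\le t\}$ are convex. If $f_i(x)<f_i(\xi)$, applying (1) to $x+s\nabla f_i(\xi)$ for small $s>0$ gives $\langle\nabla f_i(\xi),x-\xi\rangle<0$. So all the objectives are pseudoconvex and have no critical points, and Theorem 5.5(ii) applies.

For $t\in[0,1]^{p-1}$, define $x(t)\in X$ by
$$v_i=c(t_i),\qquad u_i=t_i-F(t_i,c(t_i)),\qquad w=|v|^2.$$
These points have $|u|_\infty\le2$, and they are weakly efficient. To see this, put $U(s)=\min_{v'\in\mathbb R^d}(|v'|^2+F(s,v'))$, which is $\frac12$-Lipschitz. The function
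$$\Theta(z)=z_p+\sum_{i<p}(z_i-U(z_i))$$
is strictly increasing in every coordinate. For $x\in X$ and $z=f(x)$,
$$\Theta(z)=w+\sum_{i<p}\big(F(z_i,v_i)-U(z_i)\big)\ge w-|v|^2\ge0,$$
with equality throughout at $x(t)$. Hence nothing in $X$ strictly dominates $x(t)$.

We also need to bound $\gamma$ in terms of the concave function $\vartheta(x)=w-|v|^2$. Let $x\in X$ have $|u|_\infty\le5/2$, and put $s=\min\{\vartheta(x),1\}/p$. The point $(u-se,v,w-ps)$ lies in $X$ and improves every objective by at least $2s/3$. Thus
$$\gamma(f(x))\ge\frac2{3p}\min\{\vartheta(x),1\}.\tag{11}$$

Now give an algorithm complete knowledge of this lower-level problem. Let $\mathcal G=X\times[0,1]^2$ and $h(x,y)=\operatorname{dist}(x,B)$, where $B\subset X$ is an unknown polytope. A *query* names any convex function $\pi:\mathbb R^n\to\mathbb R$ and receives a minimizer of $\pi$ on $B$. Ties may be broken adversarially.

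One query provides the value and a subgradient of $h$ at a point. One query also solves MP$(z)$. If $K=\{x\in X:f(x)\le z\}$ is nonempty, take $\pi=\operatorname{dist}(\cdot,K)$ and project the answer $\bar b$ to $\bar x\in K$. The set $\{h<\varphi(z)\}$ lies in $\{x:\langle\bar x-\bar b,x-\bar x\rangle<0\}$, so multipliers for minimizing this linear function on $K$ satisfy (4). If $K$ is empty, no query is needed.

**Theorem 6.4.** *For every $p\ge2$ and $\nu\in(0,1]$ there is $c_0>0$ such that the following holds in Example 6.3 for all small $\varepsilon$. Suppose that an algorithm, possibly randomized, finds for every $B$, with probability at least $1/2$, a pair $(x,y)\in\mathcal G$ with*
$$\gamma(f(x))\le\varepsilon,\qquad h(x,y)\le h^*+\varepsilon.\tag{12}$$
*Then it makes at least $c_0\varepsilon^{-(p-1)/(1+\nu)}$ queries in the worst case.*

*Proof.* Let $L$ be a Lipschitz constant of $\vartheta$ on $X$, and put $C_2=3p/2+L$. By Lemma 6.2, a grid of parameters $t$ gives weakly efficient points $x^1,\dots,x^N$ of the form $x(t)$ with
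$$|v^j-v^l|\ge4\sqrt{C_2\varepsilon}\quad(j\ne l),\qquad N\ge c_1\varepsilon^{-(p-1)/(1+\nu)}.$$
Define
$$B_0=\operatorname{conv}\{(x^j+x^l)/2:j\ne l\},\qquad B_j=\operatorname{conv}(B_0\cup\{x^j\}).$$
At each midpoint, $\vartheta=|v^j-v^l|^2/4$. By concavity, $\vartheta\ge4C_2\varepsilon$ on $B_0$. For $B=B_j$ with $j\ge1$, we have $h^*=0$.

*A correct output identifies $j$.* Let $x$ satisfy (12) for $B_j$, and take $b\in B_j$ with $|x-b|\le\varepsilon$. For small $\varepsilon$, (11) gives $\vartheta(x)\le3p\varepsilon/2$, so $\vartheta(b)\le C_2\varepsilon$. Write $b=(1-\lambda)x^j+\lambda b^0$ with $b^0\in B_0$. Then
$$\vartheta(b)=\lambda\vartheta(b^0)+\lambda(1-\lambda)|v(b^0)-v^j|^2.$$
The first term forces $\lambda\le1/4$. Hence
$$|v(b)-v^j|^2=\lambda^2|v(b^0)-v^j|^2\le\vartheta(b)\le C_2\varepsilon.$$
It follows that $|v(x)-v^j|<2\sqrt{C_2\varepsilon}$. This can hold for only one $j$.

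*A query distinguishes at most one $B_j$ from $B_0$.* For each $\pi$, fix a minimizer $b_\pi$ on $B_0$, and return it whenever it is a valid answer. There is $\zeta\in\partial\pi(b_\pi)$ with $\langle\zeta,b-b_\pi\rangle\ge0$ on $B_0$. Thus $b_\pi$ remains optimal on $B_j$ unless $\langle\zeta,x^j-b_\pi\rangle<0$. This cannot happen for two indices, since the corresponding midpoint belongs to $B_0$.

Now fix the random choices of an algorithm that makes at most $Q$ queries, and feed it the answers $b_\pi$. For all but at most $Q$ indices $j$, this is also its run on $B_j$. Its output is correct for at most one of those indices. The success probability for uniformly random $j$ is therefore at most $(Q+1)/N$. Hence $Q\ge N/2-1$. $\square$

The exponent in Theorem 5.5(ii) is thus optimal for every $p$ and $\nu$. This holds even in fixed dimension, with convex $h$, without coupling, and for the weaker goal (12). Since $\nu$ may be arbitrarily small, no exponent below $p-1$ is valid for the whole class in Theorem 5.5(i).

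## 7. Conclusion

Finite termination for pseudoconvex semivectorial bilevel problems can be strengthened to a subproblem count with an optimal exponent. That exponent is governed by the number and the smoothness of the lower-level objectives. Convexity of the upper image and continuity of the value function are not needed. When the value function is finite and continuous, two more subproblems give an exactly feasible point with a certified gap.

A logarithmic factor remains between Theorem 5.5(ii) and Theorem 6.4. Objectives with a degenerate minimum outside Propositions 2.2 and 2.4 are covered only by Theorem 5.5(i). The analysis assumes exact subproblem solutions and multipliers, and we have not tested the algorithm numerically.

## References

[1] Ç. Ararat, F. Ulus and M. Umer, *Convergence analysis of a norm minimization-based convex vector optimization algorithm*, arXiv:2302.08723 (2023).

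[2] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France 111 (1983), pp. 429–448.

[3] H.P. Benson, *An outcome space algorithm for optimization over the weakly efficient set of a multiple objective nonlinear programming problem*, J. Global Optim. 52 (2012), pp. 553–574.

[4] H. Bonnel and J. Morgan, *Semivectorial bilevel optimization problem: penalty approach*, J. Optim. Theory Appl. 131 (2006), pp. 365–382.

[5] J. Bracken and J.T. McGill, *Mathematical programs with optimization problems in the constraints*, Oper. Res. 21 (1973), pp. 37–44.

[6] R.M. Dudley, *Metric entropy of some classes of sets with differentiable boundaries*, J. Approx. Theory 10 (1974), pp. 227–236.

[7] K. Fan, I. Glicksberg and A.J. Hoffman, *Systems of inequalities involving convex functions*, Proc. Amer. Math. Soc. 8 (1957), pp. 617–622.

[8] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific J. Math. 10 (1960), pp. 1257–1261.

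[9] V. Kaibel and S. Weltge, *Lower bounds on the sizes of integer programs without additional variables*, Math. Program. 154 (2015), pp. 407–425.

[10] K. Klamroth and J. Tind, *Constrained optimization using multiple objective programming*, J. Global Optim. 37 (2007), pp. 325–355.

[11] G.J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962), pp. 341–346.

[12] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[13] C.H. Papadimitriou and M. Yannakakis, *On the approximability of trade-offs and optimal access of web sources*, Proc. 41st FOCS (2000), pp. 86–92.

[14] A. Roy, G. So and Y.-A. Ma, *Optimization on Pareto sets: On a theory of multi-objective optimization*, arXiv:2308.02145 (2023).

[15] T.N. Thang, D.M. Hoang and N.V. Dung, *A neurodynamic approach for a class of pseudoconvex semivectorial bilevel optimization problems*, arXiv:2304.10898 (2023).

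[16] N.D. Yen and T.D. Phuong, *Connectedness and stability of the solution sets in linear fractional vector optimization problems*, in *Vector Variational Inequalities and Vector Equilibria*, Kluwer, 2000, pp. 479–489.
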